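# Sparse Solutions to Quadratic Optimization Problems with GOE Data and Arbitrary Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic form drawn from the Gaussian Orthogonal Ensemble (GOE) is known to have a very sparse minimizer over the standard simplex. Chen and Peng asked whether similar results hold for general linear constraints, under assumptions on the input data alone. We consider the minimization of $x^TQx+r^Tx$ over a nonempty bounded set $\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, where $Q$ is GOE and $r$, $b$ and the $m\times n$ matrix $A$ are arbitrary deterministic data. We prove that, with probability tending to one, the optimal solution has $O(m\log(2m)\log\log n)$ positive elements. For every fixed $m\ge2$ the order $\log\log n$ is best possible: it is attained under the mean-variance constraints, for a suitable vector of returns. The upper bound extends to GOE perturbations, of any size, of low-rank matrices. We also show that over any polytope in $\mathbb R^n$ the optimal solution lies on a face of expected dimension $O(n^{1/3})$, and that some polytopes force a dimension of order at least $\log n$.

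**Key words.** Quadratic programming, sparse solutions, mean-variance model, Gaussian Orthogonal Ensemble, probability analysis.

## 1 Introduction

This paper is concerned with the quadratic program

$$\min\ x^TQx+r^Tx\qquad \text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is a random symmetric matrix, $A\in\mathbb R^{m\times n}$ with $m\geq 1$, and the feasible set is nonempty and bounded. With $r=0$ and the single constraint $e^Tx=1$, this is the standard quadratic optimization problem (StQP) [3]. Adding the constraint $\mu^Tx=\bar\mu$ gives the mean-variance model [13].

Random StQPs are by now well understood. Chen, Peng and Zhang [8] proved that the support of the optimal solution is bounded in probability when the entries of $Q$ have a concave distribution function. Chen and Peng [7] showed that for the GOE it has at most two elements with high probability. Chen and Pittel [9] treated wider classes of distributions. More recently, Chen [5, 6] found the asymptotic probability that the GOE optimum is not a vertex, and proved that the doubly nonnegative relaxation is exact with high probability.

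These results compare the optimal value with the smallest diagonal entry of $Q$. That comparison is lost once a linear term or a further constraint is present. Chen and Peng [7] rewrote (1) as an StQP indexed by the vertices of the feasible set. They obtained sparsity by assuming that the matrix of this new problem is itself drawn from one of their ensembles. They pointed out that this assumption is unsatisfactory, and asked for a result in terms of $Q$ and $A$.

Their second-order argument does give a bound $O(m+\log n)$ for (1); see Proposition 2.3. We know of no stronger bound for arbitrary constraints. In a related direction, Sellke [15] showed that near-optimal points of spin glass Hamiltonians, on bounded polytopes with $\exp(o(n^2))$ faces, lie close to faces of dimension at most $\varepsilon n$. Positive definite one-factor models, a different regime, are studied in [12].

Our purpose is to answer the question of [7] for the GOE, with no assumption on $A$, $b$ and $r$ beyond a nonempty bounded feasible set. We prove three results.

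- The optimal solution of (1) has $O(m\log(2m)\log\log n)$ positive elements with high probability (Theorem 3.10).
- For a suitable deterministic $\mu$, the optimal solution of the mean-variance model has at least $c\log\log n$ positive elements with high probability (Theorem 4.2). So for fixed $m\ge2$ the worst case has order exactly $\log\log n$, and the bounded support known for the simplex does not survive one additional constraint.
- Over every polytope in $\mathbb R^n$, however many faces it has, the optimal face has expected dimension $O(n^{1/3})$ (Theorem 4.3).

The upper bounds do not enumerate the faces of the feasible set. We perturb $Q$, follow the global optimum, and compare Gaussian densities. This is in the spirit of the winner-gap arguments of Beier and Vöcking [1]. The lower bound borrows its hierarchy of scales from Derrida's generalized random energy model [11]. The work of Bolthausen and Kistler [2] suggested the structure found in Lemma 3.6.

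Section 2 collects preliminary facts, and Section 3 proves the main upper bound. Section 4 treats the mean-variance model and general polytopes. Section 5 lists open questions, and the appendix proves a deterministic lemma.

We use the following notation. The symbols $e$ and $e_i$ denote the all-ones vector and the unit vectors, $E_i=e_ie_i^T$, and $L=\log n$. The number of nonzero elements of $x$ is $\|x\|_0$, and its Euclidean norm is $|x|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle Q,D\rangle=\operatorname{tr}QD$. For an index set $T$, $\mathbb R^T$ is the coordinate subspace, $Q_T$ is the principal submatrix, and $z(T)=\sum_{i\in T}z_i$. For a subspace $V$, $Q_V$ is the restriction of the form $Q$ to $V$, written in an orthonormal basis. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

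## 2 Preliminary Results

Throughout, $Q$ is GOE: its upper triangular entries are independent, with $Q_{ii}\sim N(0,2)$ and $Q_{ij}\sim N(0,1)$ for $i<j$. The scaling does not affect the support bounds, since the other data are arbitrary. The density of $Q$ with respect to Lebesgue measure on these entries is $\gamma(Q)\propto\exp(-\|Q\|_F^2/4)$, and $\gamma\le1$. We use three standard properties (see, e.g., [16]).

**P.1** For a fixed subspace $V$ of dimension $d$, the matrix $Q_V$ is GOE and $\mathbb E\|Q_V\|\le C\sqrt d$.

**P.2** A function of $Q$ that is 1-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/4)$.

**P.3** For a fixed symmetric $D$,
$$\log\frac{\gamma(Q+D)}{\gamma(Q)}=-\frac{\langle Q,D\rangle}2-\frac{\|D\|_F^2}4 .$$
Let $N,N'\ge0$ be functions with $N(Q)\le N'(Q+D)$. If the above logarithm is at least $g$ whenever $N(Q)>0$, then $\mathbb EN(Q)\le \exp(-g)\,\mathbb EN'(Q)$.

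It costs nothing to work with a slightly more general problem than (1):

$$\min\ f_Q(x)=x^TQx+r^Tx+\varphi(Ax)\qquad\text{s.t.}\quad Ax\in\mathcal C,\quad x\ge0. \tag{2}$$

Here $\varphi$ is continuous, $\mathcal C\subseteq\mathbb R^m$ is closed, and the feasible set $\mathcal F$ is nonempty and bounded. All data other than $Q$ are deterministic.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^n$ be nonempty and compact, and let $\psi$ be continuous. For almost every $Q$, all minimizers of $x^TQx+\psi(x)$ over $\Omega$ have the same matrix $xx^T$. In particular, the optimal solution of (2) is almost surely unique.*

*Proof.* The optimal value is a finite concave function of $Q$, so it is differentiable almost everywhere. For every minimizer $x$, the matrix $xx^T$ is a supergradient. $\square$

We write $x^*$ for the optimal solution of (2), $f^*(Q)$ for the optimal value, $S=S(Q)$ for the support of $x^*$, and $k=|S|$. We drop $Q$ from $f_Q$ and $f^*(Q)$ when no confusion can arise.

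The second assertion of the next lemma is well known in a sharper form [10].

**Lemma 2.2.** *Let $N=d(d+1)/2$ and $\kappa>0$. The set of $d\times d$ matrices*
$$\mathcal K_d(\kappa)=\{M\succeq0:\operatorname{tr}M\le\kappa d^{3/2}\}$$
*has volume at most $(10\kappa)^N$. A $d\times d$ GOE matrix is positive semidefinite with probability at most $2\exp(-cd^2)$.*

*Proof.* The multivariate gamma integral [14] gives
$$\int_{M\succeq0}\exp(-t\operatorname{tr}M)\,dM=t^{-N}\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\Big(\frac{j+1}2\Big)\le\Big(\frac{\sqrt{\pi d}}t\Big)^N.$$
The volume is at most $\exp(t\kappa d^{3/2})$ times this integral. Take $t=N/(\kappa d^{3/2})\ge\sqrt d/(2\kappa)$.

For the second assertion take $\kappa=1/20$, and use $\gamma\le 1$ and the fact that the trace is $N(0,2d)$. $\square$

The following proposition is the second-order argument of [7], applied to (2).

**Proposition 2.3.** *If $v\in\mathbb R^S\cap\ker A$, then $v^TQv\ge0$, and*
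$$f(x^*+v)-f^*=v^TQv\quad\text{whenever }x^*+v\ge0. \tag{3}$$
*Moreover, $\mathbb P(k\ge j)\le\exp(-cj^2)$ for all $j\ge C(m+L)$.*

*Proof.* The point $x^*+tv$ is feasible for small $|t|$. The function $t\mapsto f(x^*+tv)$ is a quadratic polynomial with leading coefficient $v^TQv$ and a local minimum at $0$. This proves the first assertion.

For $|T|=j>m$, the space $\mathbb R^T\cap\ker A$ has dimension at least $j-m$. By P.1 and Lemma 2.2, $\mathbb P(k=j)\le2n^j\exp(-c(j-m)^2)$. Summing gives the tail bound. $\square$

## 3 Sparse Solutions under Arbitrary Linear Constraints

The analysis has three parts. We first show that conditioning on $x^*$ can only push $Q$ upward on the orthogonal complement of $x^*$. We then prove an inequality that relates off-diagonal entries on the support to diagonal ones. Together, these facts limit the number of elements of $x^*$ of any given magnitude.

### 3.1 The Matrix Conditioned on the Optimal Solution

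The first two results hold in the setting of Lemma 2.1. If both $x$ and $-x$ are optimal, we choose $x^*$ between them by a fixed Borel rule. Then $x^*$ and $Z^*=x^*(x^*)^T$ determine each other. Let $\nu_x$ be the conditional law of $Q$ given $x^*=x$.

**Lemma 3.1.** *For almost every $x$ under the law of $x^*$, the following holds for every $D\succeq0$ with $Dx=0$ and every Borel function $F\ge0$:*
$$\int F(Q)\,\nu_x(dQ)\le\int F(Q-D)\exp\Big(\frac{\langle Q,D\rangle}2-\frac{\|D\|_F^2}4\Big)\nu_x(dQ). \tag{4}$$

*Proof.* Fix $M\succeq0$. For $Z=xx^T$ put $D(Z)=(|x|^2I-Z)M(|x|^2I-Z)$. Adding $D(Z)$ to $Q$ leaves the objective unchanged at $\pm x$ and does not decrease it elsewhere. So $Z^*(Q)=Z$ implies $Z^*(Q+D(Z))=Z$.

Suppose first that $\Omega$ is finite. Substituting $Q\mapsto Q+D(Z)$ on each event $\{Z^*=Z\}$ gives
$$\mathbb EF(Z^*,Q)\le\mathbb E\Big[F\big(Z^*,Q-D(Z^*)\big)\frac{\gamma(Q-D(Z^*))}{\gamma(Q)}\Big] \tag{5}$$
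for every continuous, compactly supported $F\ge0$.

For general $\Omega$, take increasing finite subsets with dense union. By Lemma 2.1 the corresponding matrices $Z^*$ converge almost surely to that of $\Omega$. Both integrands in (5) are bounded and continuous, so (5) holds for $\Omega$. As an inequality between Radon measures, it extends to Borel $F\geq 0$.

Now disintegrate (5). For almost every $x$ we obtain (4) with $D=D(xx^T)$, simultaneously for all rational $M$ and for a countable dense family of continuous, compactly supported $F\ge 0$. Continuity extends this to all $M\succeq0$ and all such $F$, and hence to Borel $F$. If $x\ne0$, the matrices $D(xx^T)$ exhaust all admissible $D$. If $x=0$ is an atom, the substitution above applies directly on $\{x^*=0\}$. $\square$

**Corollary 3.2.** *There is an absolute constant $\kappa>0$ such that, for almost every $x$ and every subspace $V\subseteq x^\perp$ of dimension $d\ge1$:*

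*(i) $\int\operatorname{tr}Q_V\,d\nu_x\ge0$, and $\nu_x(\operatorname{tr}Q_V\le-t\sqrt d)\le\exp(-t^2/4)$ for $t\geq0$;*

*(ii) $\nu_x(Q_V\in\mathcal K_d(\kappa))\le\exp(-d^2)$.*

*Proof.* In (4), let $D$ be $s>0$ times the orthogonal projection onto $V$, and let $F=\exp(-\langle Q,D\rangle/2)$. This gives
$$\int\exp(-s\operatorname{tr}Q_V/2)\,d\nu_x\le\exp(s^2d/4).$$
Part (i) follows from Jensen's inequality with $s\to0$, and from Markov's inequality with $s=t/\sqrt d$.

For (ii), let $\mathcal D$ be the set of matrices on $V$ with $0\preceq D\preceq C\sqrt d\,I$. By P.1, a translate of $\mathcal D$ has GOE probability at least $1/2$ when $C$ is large. Hence $\mathcal D$ has volume at least $1/2$.

Write $\mathcal K=\mathcal K_d(\kappa)$ with $\kappa\le1$. If $D\in\mathcal D$ and $Q_V-D\in\mathcal K$, the exponent in (4) equals $\langle Q_V-D,D\rangle/2+\|D\|_F^2/4$, which is at most $Cd^2$. Thus
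$$\nu_x(Q_V\in\mathcal K)\le\exp(Cd^2)\,\nu_x(Q_V-D\in\mathcal K).$$
Integrate over $D\in\mathcal D$. By Fubini's theorem and Lemma 2.2, the left side is at most $2\exp(Cd^2)(10\kappa)^{d(d+1)/2}$. This is at most $\exp(-d^2)$ for small $\kappa$. $\square$

We return to problem (2). Until Theorem 3.10 we assume that $m\le L$ and that $n$ exceeds a large absolute constant. We put
$$\tau=(C_0\log L)^{1/2},\qquad \ell=8(m+2),$$
where $C_0$ is a large absolute constant. We abbreviate $x=x^*$. For nonempty $T\subseteq S$, define
$$H_T=\mathbb R^T\cap x^\perp,\qquad V_T=H_T\cap\ker A .$$
Then $\dim H_T=|T|-1$, and $V_T$ has codimension at most $m$ in $H_T$. By Proposition 2.3, $Q_{V_T}\succeq0$.

**Lemma 3.3.** *With probability at least $1-L^{-3}$, all of the following hold.*

**E.1** *$k\le CL$, and $|Q_{ij}|\le4\sqrt L$ for all $i,j$.*

**E.2** *$Q_{ii}\le\tau$ for all $i\in S$.*

**E.3** *For distinct $s,t\in S$, the vector $v=x_te_s-x_se_t$ satisfies $v^TQv\ge-\tau|v|^2$.*

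**E.4** *$\operatorname{tr}Q_{V_T}\le\operatorname{tr}Q_{H_T}+\tau\sqrt{m|T|}$ for all nonempty $T\subseteq S$.*

**E.5** *$\operatorname{tr}Q_{V_T}\ge\kappa(|T|/2)^{3/2}$ for all $T\subseteq S$ with $|T|\ge\max(2m+2,\tau^2)$.*

*Proof.* E.1 follows from Proposition 2.3 and the Gaussian tail bound.

If $i\in S(Q)$, then $i\in S(Q-\tau E_i)$. So by P.3 the expected number of indices violating E.2 is at most $\exp(-\tau^2/4)\,\mathbb Ek$.

For the other events, condition on $x^*$ and assume $k\le CL$. By Corollary 3.2(i), a given pair violates E.3 with probability at most $\exp(-\tau^2/4)$.

A given set $T$ of size $p$ violates E.4 with probability at most $\exp(-p\tau^2/4)$. To see this, apply Corollary 3.2(i) to the orthogonal complement of $V_T$ in $H_T$. The same bound holds for E.5 by Corollary 3.2(ii), since then $\dim V_T\ge p/2$ and $p\ge\tau^2$.

There are at most $(CL)^p$ sets of size $p$. A union bound finishes the proof when $C_0$ is large. $\square$

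### 3.2 An Exchange Inequality

Let $h=L^{-2}$. Consider the indices that are in the support after their diagonal entry is lowered by $h$:
$$\mathcal L(Q)=\{i:\ Q_{ii}\ge-2L^2,\ i\in S(Q-hE_i)\}.$$
We first show that this list is short.

**Lemma 3.4.** *For $1\le p\le\ell$, the number $N_p(Q)$ of $p$-element subsets of $\mathcal L(Q)$ satisfies $\mathbb EN_p\le(CL^2)^p$.*

*Proof.* Let $T\subseteq\mathcal L(Q)$ have $p$ elements. Choose $s\in T$ that maximizes $f^*(Q-hE_s)$, and put $Q'=Q-hE_s$. Then $s\in S(Q')$.

We claim that $T\setminus\{s\}\subseteq\mathcal L(Q')$ almost surely. Let $t\in T\setminus\{s\}$, and let $z$ be the optimal solution for $Q-hE_t$. Then $z_t>0$, and
$$f_{Q'-hE_t}(z)\le f^*(Q-hE_t)\le f^*(Q').$$
On the other hand, $f_{Q'-hE_t}\ge f^*(Q')$ at every feasible point whose $t$-th element vanishes. By uniqueness, $t\in S(Q'-hE_t)$, which proves the claim.

Since $Q_{ss}\ge-2L^2$, we have $\log(\gamma(Q')/\gamma(Q))\ge-2$. Applying P.3 for each $s$ and summing gives
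$$\mathbb EN_p\le\exp(2)\,\mathbb E[kN_{p-1}].$$

Let $Y=|\mathcal L(Q)|$ and $y=(\mathbb EY^p)^{1/p}$. We have $N_p\ge(Y-p)_+^p/p!$ and $N_{p-1}\le Y^{p-1}/(p-1)!$. Proposition 2.3 gives $(\mathbb Ek^p)^{1/p}\le CL$. The inequalities of Hölder and Minkowski therefore yield
$$(y-p)_+^p\le CpL\,y^{p-1}.$$
If $y\ge2p^2$, the left side is at least $y^p/2$. So $y\le\max(2p^2,CpL)\le CL^2$, and $\mathbb EN_p\le y^p$. $\square$

Define $a_i=\max(-Q_{ii},0)$. The next proposition is our main tool. Suppose that we raise a block of off-diagonal entries and compensate by lowering diagonal entries. It says that this exchange cannot make the matrix much more likely.

**Proposition 3.5.** *With probability at least $1-2L^{-3}$, E.1–E.5 hold together with the following property. Let $U,W\subseteq S$ be disjoint and nonempty with $p=|U|+|W|\le\ell$, and let $\eta\ge0$. Then there are numbers $K_i\ge0$, $i\in U\cup W$, such that*
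$$\sum_iK_iz_i^2\le f(z)-f^*+2\eta\,z(U)z(W)\qquad\text{for all }z\in\mathcal F, \tag{6}$$
$$\sum_{s\in U,\,t\in W}\Big(-\eta Q_{st}-\frac{\eta^2}2\Big)\le\sum_i\Big(\frac{a_iK_i}2+\frac{K_i^2}4\Big)+p\tau^2. \tag{7}$$

*Proof.* Assume E.1. If $\eta>8\sqrt L$, the left side of (7) is negative and $K=0$ works. Otherwise round $\eta$ down to a multiple of $h$. This strengthens (6), and changes the left side of (7) by at most $Cp^2h\sqrt L\le p$. So it suffices to treat $\eta\in h\mathbb Z$, with $p\tau^2/2$ in place of $p\tau^2$.

Let $B$ have entries $1$ on $U\times W$ and $W\times U$, and $0$ elsewhere. For $K\in(h\mathbb Z_+)^{U\cup W}$, put
$$Q'=Q+\eta B-\sum_iK_iE_i .$$
Condition (6) says that $f^*(Q')\ge f^*(Q)$. It holds for $K=0$, because feasible points are nonnegative. It holds for only finitely many $K$, because $x_i>0$ on $U\cup W$. Choose a coordinatewise maximal $K$ satisfying (6).

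If some $K_i>L^2$, then (7) holds, since its left side is at most $8p^2L\le CL^3$. Suppose that all $K_i\le L^2$. Then $Q'_{ii}\ge-2L^2$. By maximality, for each $i\in U\cup W$,
$$f^*(Q'-hE_i)<f^*(Q)\le f^*(Q').$$
This forces $i\in S(Q'-hE_i)$. Hence $U\cup W\subseteq\mathcal L(Q')$.

If (7) fails, then
$$\log\frac{\gamma(Q')}{\gamma(Q)}=\sum_{s,t}\Big(-\eta Q_{st}-\frac{\eta^2}2\Big)+\sum_i\Big(\frac{K_iQ_{ii}}2-\frac{K_i^2}4\Big)\ge\frac{p\tau^2}2 .$$
A given set $U\cup W$ of size $p$ admits at most $2^p(L^4+1)^{p+1}$ choices of $(U,W,\eta,K)$. Apply P.3 to each choice and sum. By Lemma 3.4, the probability of a failure is at most
$$\sum_{p=2}^{\ell}2^p(L^4+1)^{p+1}\exp(-p\tau^2/2)\,\mathbb EN_p\le L^{-3}$$
when $C_0$ is large. $\square$

### 3.3 Counting the Support

The next four lemmas are deterministic consequences of the event in Proposition 3.5. For $s,t\in S$, put
$$\lambda_s=\frac{a_s}{x_s^2},\qquad R_{st}=-\frac{Q_{st}}{x_sx_t}.$$

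**Lemma 3.6.** *For all $s,t\in S$,*
$$R_{st}\le\max(\lambda_s,\lambda_t)+4\tau(x_s^{-2}+x_t^{-2}). \tag{8}$$
*If $Q_{ss},Q_{tt}\le0$, then also*
$$R_{st}\ge\frac{\lambda_s+\lambda_t}2-\frac\tau2(x_s^{-2}+x_t^{-2}). \tag{9}$$

*Proof.* The case $s=t$ is immediate. For $s\neq t$, inequality (9) is E.3 divided by $2x_s^2x_t^2$.

For (8), assume $x_t\le x_s$. Apply Proposition 3.5 with $U=\{s\}$, $W=\{t\}$ and $\eta=\tau x_t/x_s$. Taking $z=x$ in (6) gives $K_sx_s^2+K_tx_t^2\le2\tau x_t^2$. Therefore
$$K_s+K_t\le2\tau,\qquad a_sK_s+a_tK_t\le2\tau x_t^2\max(\lambda_s,\lambda_t).$$
Now (7) gives $\tau x_t^2R_{st}\le\tau x_t^2\max(\lambda_s,\lambda_t)+4\tau^2$. $\square$

Let $\varepsilon\le1/8$ be a small absolute constant, to be fixed in the proof of Lemma 3.9. Call $i\in S$ *strong* if $a_i\ge\tau/\varepsilon$, and *weak* otherwise. For strong $s$ and $t$, Lemma 3.6 gives
$$(1-\varepsilon)\frac{\lambda_s+\lambda_t}2\le R_{st}\le(1+8\varepsilon)\max(\lambda_s,\lambda_t). \tag{10}$$

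**Lemma 3.7.** *There are at most $2m+2+C\tau^2/\varepsilon^2$ weak indices.*

*Proof.* Let $T$ be the set of weak indices, and suppose that $p=|T|\ge\max(2m+2,\tau^2)$. Let $x_T$ be the projection of $x$ onto $\mathbb R^T$. By (8),
$$-x_T^TQx_T=\sum_{s,t\in T}R_{st}x_s^2x_t^2\le2\Big(\frac\tau\varepsilon+4\tau\Big)p\,|x_T|^2 .$$
Together with E.2, this gives
$$\operatorname{tr}Q_{H_T}=\operatorname{tr}Q_T-\frac{x_T^TQx_T}{|x_T|^2}\le \frac{C\tau p}\varepsilon .$$
Since $m\le p$, E.4 and E.5 imply $\kappa(p/2)^{3/2}\le C\tau p/\varepsilon$. Hence $p\le C\tau^2/\varepsilon^2$. $\square$

To count the strong indices we need feasible points that drop prescribed parts of the support at little cost.

**Lemma 3.8.** *Let $T\subseteq S$ have $\ell$ elements. There is $v\in V_T$ with $|v_i|\le x_i$ for all $i$ and*
$$v^TQv\le\frac{8|v|^2}\ell\operatorname{tr}Q_{V_T},$$
*such that each of the sets $U=\{i\in T:v_i=x_i\}$ and $W=\{i\in T:v_i=-x_i\}$ has at least $\ell/4$ elements.*

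*Proof.* Since $Q_{V_T}\succeq0$, at most $\ell/8$ of its eigenvalues exceed $8\operatorname{tr}Q_{V_T}/\ell$. Intersect the span of the remaining eigenvectors with the hyperplane $\sum_{i\in T}v_i/x_i=0$. The resulting subspace has codimension at most $(m+1)+\ell/8+1=\ell/4$ in $\mathbb R^T$.

Let $v$ be a vertex of the intersection of this subspace with the box $\{|v_i|\le x_i\}$. Then $|U|+|W|\ge3\ell/4$. The hyperplane condition shows that $|U|$ and $|W|$ differ by at most $\ell/4$. $\square$

**Lemma 3.9.** *For each $\delta>0$, at most $Cm\log(2m)$ strong indices satisfy $x_i\in[\delta,2\delta]$.*

*Proof.* Only strong indices with $x_i\in[\delta,2\delta]$ are considered in this proof.

*Step 1: fewer than $\ell$ indices have $\lambda_i$ in any one interval $[\lambda,(1+\varepsilon)\lambda]$.*

Suppose that $T$ is a set of $\ell$ such indices, and put $\alpha=\lambda\delta^2$. On $T$ we have $a_i\le5\alpha$, and hence $\tau\le5\varepsilon\alpha$. By (10), $|R_{ij}-\lambda|\le10\varepsilon\lambda$ for $i,j\in T$. So the entries of $Q_T+\lambda x_Tx_T^T$ are at most $40\varepsilon\alpha$ in absolute value.

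This matrix agrees with $Q$ on $H_T$, and therefore $\operatorname{tr}Q_{H_T}\le80\varepsilon\alpha\ell$. By E.4, $\operatorname{tr}Q_{V_T}\le85\varepsilon\alpha\ell$. Take $v,U,W$ from Lemma 3.8. Since $|v|^2\le4\ell\delta^2$, (3) gives
$$f(x\pm v)-f^*\le C\varepsilon\alpha\ell\delta^2 .$$

Apply Proposition 3.5 to $U$ and $W$ with $\eta=\alpha/2$. The point $x+v$ vanishes on $W$ and equals $2x$ on $U$, and the reverse holds for $x-v$. Using both points in (6) gives $\sum_iK_i\le C\varepsilon\alpha\ell$. So the right side of (7) is at most $C\varepsilon\alpha^2\ell^2$, where $C$ does not depend on $\varepsilon$.

On the other hand, (10) gives $-Q_{st}\ge3\alpha/4$ for $s,t\in T$. So the left side of (7) is at least $|U||W|\alpha^2/4\ge\alpha^2\ell^2/64$. We fix $\varepsilon$ small enough that this is a contradiction.

*Step 2: apart from the $\ell$ smallest, the numbers $\lambda_i$ lie within a factor $C\ell^2$ of one another.*

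Let $T$ consist of the $\ell$ indices with the smallest $\lambda_i$, let $\lambda=\max_{i\in T}\lambda_i$, and let $t$ be any further index. Put $\alpha_0=\lambda\delta^2$ and $\alpha=\lambda_t\delta^2$.

Take $v$ and $U$ from Lemma 3.8, and choose $s\in U$. By (10), $0\le R_{ij}\le2\lambda$ on $T$. So the point $z=x-v$ satisfies
$$z_s=0,\qquad z_t=x_t,\qquad f(z)-f^*=v^TQv\le32\ell^2\alpha_0\delta^2 .$$

Apply Proposition 3.5 to $\{s\}$ and $\{t\}$ with $\eta=\alpha/30$. Inequality (6) at $z$ gives $K_t\le32\ell^2\alpha_0$, and at $x$ it gives $K_s\le4\eta$. We also have $a_s\le4\alpha_0$, $a_t\le4\alpha$ and $\tau\le\alpha_0$. By (10), $-Q_{st}\ge\alpha/3$. Substituting in (7), we obtain
$$\frac{\eta\alpha}3-\frac{\eta^2}2\le4\eta^2+C(\ell^2\alpha\alpha_0+\ell^4\alpha_0^2).$$
Since $\eta\alpha/3-9\eta^2/2>\alpha^2/200$, it follows that $\alpha\le C\ell^2\alpha_0$. Thus $\lambda\le\lambda_t\le C\ell^2\lambda$.

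The interval $[\lambda,C\ell^2\lambda]$ is covered by $C\log\ell$ intervals of the kind in Step 1. So there are at most $C\ell\log\ell$ indices in all. $\square$

Combining Lemmas 3.7 and 3.9, we obtain the main result.

**Theorem 3.10.** *Let $n\ge3$ and $m\ge1$, and let $Q$ be GOE. For arbitrary deterministic data in problem (1) or (2), with a nonempty bounded feasible set,*
$$\mathbb P\big(\|x^*\|_0>C\,m\log(2m)\log\log n\big)\le(\log n)^{-2},$$
*and $\mathbb E\|x^*\|_0\le C\,m\log(2m)\log\log n$. The constant $C$ is absolute.*

*Proof.* Bounded $n$ is covered by enlarging $C$, and the case $m>L$ by Proposition 2.3. Otherwise, work on the event of Proposition 3.5. For strong $s$ and $t$, E.1 and (10) give
$$4\sqrt L\ge-Q_{st}\ge\frac{(1-\varepsilon)a_t}2\cdot\frac{x_s}{x_t}\ge\frac{x_s}{x_t}.$$
So the elements $x_i$ with $i$ strong lie in at most $C\log L$ intervals of the form $[\delta,2\delta]$. Lemmas 3.7 and 3.9 now give $k\le Cm\log(2m)\log L$.

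By the Cauchy–Schwarz inequality and Proposition 2.3, the exceptional event contributes at most $(\mathbb Ek^2)^{1/2}/L\le Cm$ to the expectation. $\square$

The form (2) allows the matrix to have a deterministic low-rank part, as in a factor model.

**Corollary 3.11.** *Let $Q_0$ be a deterministic symmetric matrix of rank at most $p$, and let $\sigma>0$. If $Q$ is replaced by $Q_0+\sigma Q$ in (1), then Theorem 3.10 holds with $m+p$ in place of $m$. The constant does not depend on $Q_0$ or $\sigma$.*

*Proof.* Append to $A$ rows that span the row space of $Q_0$, and divide the objective by $\sigma$. Then $x^TQ_0x/\sigma$ is a continuous function of the new vector $Ax$. $\square$

## 4 The Mean-Variance Model and Extensions

### 4.1 A Matching Lower Bound

We now show that the factor $\log\log n$ cannot be removed, even for the problem

$$\min\ x^TQx\qquad\text{s.t.}\quad e^Tx=1,\quad\mu^Tx=\bar\mu,\quad x\ge0. \tag{11}$$

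The assets will be divided into $J$ groups of very different sizes, and the returns will be tuned so that the optimum uses more than $J$ assets. The tuning relies on a deterministic lemma, whose proof is given in the appendix.

For $\omega\in(0,1)$ put $\beta_j=\omega^{-j}$. For $w\in\mathbb R_+^J$, define
$$X(w)=\sum_jw_j,\qquad Y(w)=\sum_j\beta_jw_j,\qquad G(w)=\frac12\sum_{i,j}w_iw_j\max(\beta_jw_i,\beta_iw_j).$$

**Lemma 4.1.** *There is an absolute constant $\omega\in(0,1/32]$ with the following property. For every $J\ge1$ there are a vector $w^\circ>0$ and a linear form $\Gamma(w)=\sum_jg_jw_j$ such that:*

*(a) $Y(w^\circ)=1$, the ratios $w_j^\circ/\beta_j$ decrease in $j$, and $|g_j|\le C\beta_J$;*

*(b) the function $\Psi=G-2X^2-\Gamma$ satisfies $\Psi(w)\le\Psi(w^\circ)-c\,\omega^{5J}$ for every $w\ge0$ that has $Y(w)=1$ and at least one zero element.*

**Theorem 4.2.** *Let $J=\lfloor c_0\log\log n\rfloor$, where $c_0>0$ is a small absolute constant. For each large $n$ there are deterministic $\mu\in\mathbb R^n$ and $\bar\mu$ such that the following holds for GOE $Q$, with probability tending to one. Some feasible point of (11) with $J+1$ positive elements has an objective value at least $(\log n)^{1/4}$ below that of every feasible point with at most $J$ positive elements. In particular, $\|x^*\|_0>c_0\log\log n$.*

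*Proof.* Put $B=\sqrt{2L}/\beta_J$, $t_j=B\beta_j$ and $\xi=\omega^{8J}$. For small $c_0$ we have $t_1\ge L^{1/4}$.

Label one index $0$. Divide the others into groups $I_1,\dots,I_J$, with $|I_j|=\lceil\exp(t_j^2/2)\rceil$ for $j<J$. Then every $|I_j|$, including $|I_J|$, is within a factor $2$ of $\exp(t_j^2/2)$. Set
$$\bar\mu=\xi,\qquad\mu_0=0,\qquad\mu_i=\beta_j-\xi+\xi^2g_j/2\quad(i\in I_j).$$

For a feasible $x$, let $w_j=x(I_j)/\xi$. The two constraints become
$$x_0=1-\xi X(w),\qquad Y(w)=1+\xi X(w)-\xi^2\Gamma(w)/2 .$$
Since $\mu_i\ge\beta_j/2$ on $I_j$, we have $X(w)\le Y(w)\le2$. Hence $x_0$ and $Y(w)$ are both $1+O(\xi)$. With $\bar w=w/Y(w)$, expanding gives
$$\Theta(x):=2\xi x_0Y(w)+\frac{\xi^3G(w)}{x_0}=2\xi+\xi^3\big(\Psi(\bar w)+O(\omega^{7J})\big). \tag{12}$$
We shall compare $-x^TQx$ with $B\Theta(x)$.

*A good feasible point.* Let $w$ be the positive multiple of $w^\circ$ that satisfies the return constraint. Put $u_j=\xi w_j$, $u_0=1-\xi X(w)$ and $i_0=0$. For $j=1,\dots,J$ in turn, choose $i_j\in I_j$ to minimize
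$$u_j^2Q_{ii}+2u_j\sum_{0\le l<j}u_lQ_{i_li}\qquad\text{over }i\in I_j .$$
Given the earlier choices, these variables are independent $N(0,\sigma_j^2)$, where
$$\sigma_j=2u_j(u_0^2+s_j)^{1/2},\qquad s_j=\sum_{1\le l<j}u_l^2+\frac{u_j^2}2=O(\xi^2).$$
Their minimum exceeds $-\sigma_j(t_j-1)$ with probability at most $\exp(-c\exp(t_j)/t_j)$. The sum of these probabilities over $j$ tends to zero.

Let $x^\circ=\sum_{j=0}^Ju_je_{i_j}$. We have $\sigma_j\ge2u_ju_0+u_js_j/u_0-Cu_j\xi^4$ and $\sum_j\sigma_j\le2$. Since $w_j/\beta_j$ is decreasing, $\sum_jt_ju_js_j=B\xi^3G(w)$. So, with probability tending to one,
$$-(x^\circ)^TQx^\circ\ge B\Theta(x^\circ)-CB\xi^5-2-|Q_{00}|. \tag{13}$$

*Sparser points.* Write $t(i)=t_j$ for $i\in I_j$. For a set $T\ni0$ with $|T|\le J$, put $\theta_T^2=\sum_{i\in T\setminus\{0\}}t(i)^2$. The variable $\|Q_T\|_F/\sqrt2$ is the norm of a standard Gaussian vector of dimension at most $J^2$. So it exceeds $\theta_T+2J$ with probability at most $\exp(-\theta_T^2/2-J^2/2)$.

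There are at most $(J+1)^J$ ways to prescribe how many elements $T$ has in each group. Each prescription allows at most $2^J\exp(\theta_T^2/2)$ sets. Hence, with probability tending to one, all such $T$ satisfy
$$\tfrac12\|Q_T\|_F^2\le\theta_T^2+8J^2t_J. \tag{14}$$

Let $x$ be feasible with $\|x\|_0\le J$, and let $w$ be its vector of group weights as above. Since $x_0>0$, some $w_j$ vanishes. Relabel the other indices in the support of $x$ as $1,\dots,p$, so that $\Lambda_l=t(l)/(x_0x_l)$ is nondecreasing. Define
$$\rho_l^2=\frac{Q_{ll}^2}2+\sum_{0\le i<l}Q_{il}^2,\qquad\varsigma_l^2=2x_l^4+4x_l^2\sum_{0\le i<l}x_i^2 .$$
By the Cauchy–Schwarz inequality,
$$-x^TQx\le|Q_{00}|+\sum_l\varsigma_l\rho_l\le|Q_{00}|+\sum_l\Big(\frac{\Lambda_l\varsigma_l^2}4+\frac{\rho_l^2}{\Lambda_l}\Big).$$
Inequality (14) bounds every partial sum of $\rho_l^2-t(l)^2$ by $8J^2t_J$. Also, $1/\Lambda_l$ is nonincreasing and at most $1/t_1$. Summation by parts therefore gives
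$$\sum_l\frac{\rho_l^2}{\Lambda_l}\le\sum_l\frac{t(l)^2}{\Lambda_l}+8J^2\omega^{-J}.$$
By the choice of $\Lambda_l$ and the ordering,
$$\sum_l\Big(\frac{\Lambda_l\varsigma_l^2}4+\frac{t(l)^2}{\Lambda_l}\Big)=2x_0\sum_lt(l)x_l+\frac1{2x_0}\sum_{i,l\ge1}x_ix_l\max\big(t(l)x_i,\,t(i)x_l\big).$$
Inside the maximum, bound each $x_i$ by the total weight of its group. This shows that the right side is at most $B\Theta(x)$. Thus
$$-x^TQx\le B\Theta(x)+8J^2\omega^{-J}+|Q_{00}|. \tag{15}$$

By (12) and Lemma 4.1, $\Theta(x^\circ)-\Theta(x)\ge c\,\xi^3\omega^{5J}$ for large $n$. Together with (13) and (15), this gives
$$x^TQx-(x^\circ)^TQx^\circ\ge c\sqrt L\,\omega^{30J}-8J^2\omega^{-J}-2-2|Q_{00}|.$$
If $c_0$ is small, the right side exceeds $L^{1/4}$ with probability tending to one. $\square$

Zero rows may be appended to $A$. Theorems 3.10 and 4.2 therefore show that, for every fixed $m\ge2$, the supremum of $\mathbb E\|x^*\|_0$ over the deterministic data of (1) has order exactly $\log\log n$.

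### 4.2 General Polytopes

Corollary 3.2 also gives a bound that does not depend on how the feasible set is described. Consider the minimization of $x^TQx+r^Tx$ over a polytope $\mathcal P\subset\mathbb R^n$. Let $d^*$ be the largest dimension of a face whose relative interior contains an optimal solution.

**Theorem 4.3.** *Let $Q$ be GOE. For every deterministic nonempty polytope $\mathcal P\subset\mathbb R^n$ and every deterministic $r$,*
$$\mathbb E\,(d^*)^{3/2}\le C\sqrt n,\qquad\text{and hence}\qquad\mathbb E\,d^*\le Cn^{1/3}.$$
*For problem (2) with $n\ge2$, we have*
$$\mathbb E\|x^*\|_0\le m+C\big((m\log n)^{1/3}+\sqrt{\log n}\big).$$

*Proof.* If $x$ and $-x$ are both optimal, let the rule defining $x^*$ prefer the one whose face has larger dimension. Let $V$ be the intersection of the direction space of this face with $(x^*)^\perp$, and let $d=\dim V\ge d^*-1$. Optimality gives $Q_V\succeq0$. So by Corollary 3.2(ii),
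$$\mathbb E[\operatorname{tr}Q_V\mid x^*]\ge\kappa d^{3/2}/2 .$$
By Corollary 3.2(i), the trace of $Q$ on the orthogonal complement of $V$ in $(x^*)^\perp$ has nonnegative conditional mean.

Put $\hat x=x^*/|x^*|$, with $\hat x=0$ if $x^*=0$. The trace of $Q$ on $(x^*)^\perp$ is $\operatorname{tr}Q-\hat x^TQ\hat x$, and $\mathbb E\operatorname{tr}Q=0$. Hence
$$\frac\kappa2\,\mathbb E\,d^{3/2}\le\mathbb E[-\hat x^TQ\hat x]. \tag{16}$$
The right side is at most $\mathbb E\|Q\|\le C\sqrt n$, which proves the first assertion.

For problem (2), the same argument with $V=V_S$ gives (16) with $d\ge k-m-1$. By P.1, P.2 and a union bound,
$$\mathbb E\max_T\big(\|Q_T\|-C\sqrt{|T|L}\big)_+\le C .$$
So the right side of (16) is at most $C\sqrt{L\,\mathbb Ek}+C$. By Jensen's inequality, $y=\mathbb E(k-m-1)_+$ satisfies $y^{3/2}\le C\sqrt{L(m+y)}$. This gives $y\le C((mL)^{1/3}+\sqrt L)$. $\square$

When $m/\sqrt{\log n}\to\infty$, the expected support is thus at most $(1+o(1))m$. This cannot be improved in general, since a nondegenerate vertex already has $m$ positive elements.

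Finally, we show that $d^*$ can grow logarithmically with the dimension. We use Chatterjee's comparison theorem [4]. If $\zeta,\zeta'\in\mathbb R^N$ are centered Gaussian vectors with $|\mathbb E(\zeta_i-\zeta_j)^2-\mathbb E(\zeta_i'-\zeta_j')^2|\le\theta$ for all $i,j$, then
$$|\mathbb E\min_i\zeta_i-\mathbb E\min_i\zeta'_i|\le\sqrt{\theta\log N}.$$

**Corollary 4.4.** *For each large $d$ there is a polytope $\mathcal P\subset\mathbb R^d$ such that, for a $d\times d$ GOE matrix $\tilde Q$ and $r=0$, we have $d^*\ge c\log d$ with probability tending to one.*

*Proof.* Let $n=\lfloor\exp(d^{1/6})\rfloor$, and let $\mathcal F$ be the feasible set in Theorem 4.2. Write $\mathcal F_j$ for the set of its points with at most $j$ positive elements. Choose a $d\times n$ matrix $\Phi$ with unit columns whose pairwise inner products are at most $L^{-2}$ in absolute value. Normalized random sign vectors have this property with positive probability. Put $\mathcal P=\Phi\mathcal F$.

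On the simplex, the processes $z^TQz$ and $(\Phi z)^T\tilde Q(\Phi z)$ have covariances $2\langle z,z'\rangle^2$ and $2\langle\Phi z,\Phi z'\rangle^2$. These differ by at most $4L^{-2}$.

Each of $\mathcal F_J$ and $\mathcal F_{J+1}$ has an $n^{-2}$-net in the $\ell_1$ norm with at most $n^{CJ}$ points. Passing to the net changes the expected minima by $o(1)$. The comparison theorem then shows that, on each of the two sets, the expected minima of the two processes differ by $o(1)$.

By P.2, all four minima are within $O(1)$ of their means in probability. So Theorem 4.2 implies that, with probability tending to one, the minimum for $\tilde Q$ over $\Phi\mathcal F_{J+1}$ is strictly smaller than that over $\Phi\mathcal F_J$.

Every vertex of $\mathcal P$ is the image of a vertex of $\mathcal F$, and the latter has at most two positive elements. By Carathéodory's theorem, every face of dimension at most $J/2-1$ lies in $\Phi\mathcal F_J$. Hence $d^*>J/2-1\ge c\log d$. $\square$

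## 5 Conclusions

We have shown that a GOE objective produces sparse optimal solutions under arbitrary deterministic linear constraints with a bounded feasible set, and with an arbitrary linear term. For any fixed number $m\ge2$ of constraints, the worst-case size of the support has order exactly $\log\log n$. The worst case already occurs under the mean-variance constraints.

Several questions remain. First, our bounds do not determine the joint dependence on $m$ and $n$. We expect the true order to be $m+\log\log n$ for $2\le m\le n$. Second, for general polytopes in $\mathbb R^n$ there is a gap between the lower bound $\log n$ and the upper bound $n^{1/3}$, and we expect the lower bound to be the truth. Third, the proofs use the Gaussian density throughout, and other distributions are not covered. Finally, a large GOE matrix is indefinite with high probability, so our results do not explain sparsity for positive definite covariance matrices of full rank.

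## Appendix: Proof of Lemma 4.1

The proof has three steps. We first choose $w^\circ$ and $\Gamma$, and write $\Psi(w)-\Psi(w^\circ)$ as a Taylor remainder. We then bound the remainder in terms of the first element of $w$ that is far from $w^\circ$. Last, we show that its negative terms dominate. The constants $C$ in this appendix do not depend on $\omega$, and $\omega\le1/32$ is fixed at the end.

**Step 1**

Write $y_j=\beta_jw_j$, $p_j=w_j/\beta_j$ and $Y_j=\sum_{i\ge j}y_i$. Then $G=\frac12\sum_{i,j}y_iy_j\max(p_i,p_j)=G_0+G_1$, where
$$G_0=\sum_j\Big(w_j^2Y_j-\frac{\beta_jw_j^3}2\Big),\qquad G_1=\sum_{i<j}y_iy_j(p_j-p_i)_+ .$$
Define $w^\circ$ by $y_j^\circ=\theta\omega^{j-1}$, where $\theta=(1-\omega)/(1-\omega^J)\in[1/2,1]$. Then
$$Y(w^\circ)=1,\qquad p^\circ_{j+1}=\omega^3p^\circ_j,\qquad Y^\circ_j\le2y^\circ_j,\qquad G_1(w^\circ)=0 .$$
Let $\Gamma$ be the differential of $G_0-2X^2$ at $w^\circ$. Its coefficients are bounded by $C\beta_J$, which proves (a).

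Let $w$ be as in (b). Put $\delta=w-w^\circ$ and $D=\sum_j\delta_j$. Since $Y(w)=Y(w^\circ)$,
$$W_j:=Y_j-Y_j^\circ=-\sum_{i<j}\beta_i\delta_i .$$
Expanding the cubic polynomial $G_0$ gives
$$\Psi(w)-\Psi(w^\circ)=\sum_jT_j+G_1(w)-2D^2, \tag{17}$$
where
$$T_j=\delta_j^2\Big(Y^\circ_{j+1}-\frac{y_j}2\Big)+W_j\big(w_j^2-(w_j^\circ)^2\big).$$

**Step 2**

Let $q$ be the first index with $|\delta_q|>w_q^\circ/4$. It exists because $w$ has a zero element. Define
$$N=\sum_{i<q}y_i^\circ\delta_i^2,\qquad M=y_q^\circ(w_q^\circ)^2,\qquad Z=Y_q+Y_q^\circ\le4y_q^\circ+|W_q| .$$

For $j<q$ we have $Y^\circ_{j+1}-y_j/2\le(2\omega-3/8)y_j^\circ\le-y_j^\circ/4$. Moreover,
$$\big|W_j\big(w_j^2-(w_j^\circ)^2\big)\big|\le3y_j^\circ|\delta_j|\sum_{i<j}\omega^{j-i}|\delta_i|\le\frac32\sum_{i<j}\omega^{j-i}\big(y_i^\circ\delta_i^2+y_j^\circ\delta_j^2\big).$$
Summing over $j<q$ gives
$$\sum_{j<q}T_j\le-N/4+C\omega N. \tag{18}$$

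For $i<q$ we have $\beta_i|\delta_i|\le y_i^\circ$, and so $(\beta_i|\delta_i|)^3\le\beta_i^2N$. Summing a geometric series, and using $(y_q^\circ)^3=\beta_q^2M$, we get
$$|W_q|^3\le8\omega^2\beta_q^2N,\qquad Z^3\le C\beta_q^2(N+M).$$

For $j\ge q$, the numbers $y_j$, $Y^\circ_{j+1}$ and $|W_j|$ are at most $Z$, while $w_j$, $w_j^\circ$ and $|\delta_j|$ are at most $Z/\beta_j$. Also $Y^\circ_{q+1}\le2\omega Z$. Hence
$$T_q\le\frac{Z^2}{\beta_q^2}\big(2\omega Z+|W_q|\big)\le C\omega^{2/3}(N+M),\qquad\sum_{j>q}T_j\le\sum_{j>q}\frac{2Z^3}{\beta_j^2}\le C\omega^2(N+M). \tag{19}$$

A pair $i<j$ contributes to $G_1(w)$ only if $p_j>p_i$. This forces $j\ge q$ and $y_i<\omega^{2(j-i)}y_j$. The contribution is then at most $y_iw_j^2\le\omega^{2(j-i)}Z^3/\beta_j^2$. Therefore
$$G_1(w)\le C\omega^2(N+M). \tag{20}$$

**Step 3**

It remains to bound $M$ in terms of $N$ and $D$. We have
$$\sum_{j>q}|\delta_j|\le\frac Z{\beta_{q+1}}\le4\omega w_q^\circ+\sum_{i<q}|\delta_i| .$$
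Since $|\delta_q|>w_q^\circ/4$ and $\omega\le1/32$, it follows that
$$\frac{w_q^\circ}8\le|D|+2\sum_{i<q}|\delta_i|\le|D|+2\sqrt{N/y_q^\circ}.$$
The last step uses the Cauchy–Schwarz inequality and $\sum_{i<q}1/y_i^\circ\le1/y_q^\circ$. As $y_q^\circ\le1$, we conclude that $M\le512(N+D^2)$.

Substituting (18)–(20) into (17) now gives
$$\Psi(w)-\Psi(w^\circ)\le\Big(-\frac14+C\omega^{2/3}\Big)(N+D^2).$$
Fix $\omega$ so small that $C\omega^{2/3}\le1/8$. The right side is then at most $-M/4096$. Finally, $M=\theta^3\omega^{5q-3}\ge\omega^{5J}/8$, which proves (b). $\square$
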